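# A globally convergent quasi-Newton method without line search for equations that are contractive after unknown linear preconditioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equations $F(x)=0$ in $\mathbb R^n$ for which $x\mapsto x-J^{-1}F(x)$ is a contraction, with factor $q<1$, for some matrix $J$ and some inner product norm. Neither the matrix nor the norm is known, and $F$ need not be differentiable or monotone. We propose a Broyden-type method that needs only a number $r\in(q,1)$. An iteration costs one evaluation of $F$ and $O(n^2)$ operations, and no step is ever rejected. The method converges from every initial point and matrix. For every $p\in(r,1)$ it reduces the residual by a factor $\varepsilon$ within $\ln(1/\varepsilon)/\ln(1/p)+O(n\ln 2K)$ iterations. Here $K$ measures the conditioning of the data, and the implied constant depends only on $p,q,r$. A restarted version needs no $r$ and converges R-superlinearly if $F$ is strictly differentiable at the solution. No deterministic method based on values of $F$ can guarantee a factor below $q(1-O(\ln n/n))$.

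## 1. Introduction

We are concerned with the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is available only through its values. We write $\|\cdot\|$ for the Euclidean norm, and $\|u\|_M=(u^TMu)^{1/2}$ for a symmetric positive definite matrix $M$.

**Assumption A.** There are a nonsingular matrix $J$, a symmetric positive definite matrix $M$ and a number $q\in[0,1)$ such that

$$\|F(x)-F(x')-J(x-x')\|_M\le q\|J(x-x')\|_M,\qquad \forall x,x'\in\mathbb R^n. \tag{1.2}$$

This says that the simplified Newton map $x\mapsto x-J^{-1}F(x)$ is a $q$-contraction in the norm $\|J\cdot\|_M$. In particular, (1.1) has a unique solution $x^*$. The assumption covers every nonsingular linear system, every Lipschitz strongly monotone map, and the saddle point systems of Section 4. Unlike monotonicity, it survives any nonsingular linear change of the variables or of the equations, with the same $q$. A user who knew $J$ could solve (1.1) with factor $q$ per evaluation. We ask whether a quasi-Newton method can do as well without knowing $J$ or $M$.

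The classical theory of Broyden's method [1, 2], and its extension to nondifferentiable terms [4], require a good initial point and matrix. Griewank [9] and Li and Fukushima [13] obtained global convergence for smooth equations by line searches. Zhou and Li [18] removed both differentiability and the merit function for Lipschitz monotone equations, by combining BFGS directions with a line search and a hyperplane projection. Their theorem gives no rate, so it leaves open what is gained by updating a matrix.

Jiang and Mokhtari [11] proved an explicit global superlinear rate for $\mu$-strongly monotone, $L$-Lipschitz maps with a Lipschitz condition on the Jacobian. Their general bound reaches a fixed contraction factor after order $n(L/\mu)^2$ iterations. In smooth convex minimization, a local transient of order $n\ln(L/\mu)$ is known for BFGS [17], and the methods of [7, 12] use the objective function to compete with the best fixed preconditioner. Cutting plane methods [10] tolerate bad conditioning, and versions working in a space of matrices solve contractions in an unknown inner product norm in polynomial time; see [5] and the earlier algorithm generalized there. Their bounds on the number of evaluations per digit, however, grow with $n$.

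Under Assumption A, and given any $r\in(q,1)$, the method proposed here converges globally with R-factor at most $r$. It uses no line search, projection or acceptance test. The dimension and the conditioning enter its iteration bound only through an additive term, which is linear in the former and logarithmic in the latter. The idea is that (1.2) can be written as a linear inequality for a positive definite matrix of order $2n$. This makes the trace and determinant argument of Powell [16] and of Byrd and Nocedal [3] available for equations with no symmetry. Low-rank updates driven by inequalities between squared distances also occur in metric learning [6].

Section 2 describes the method and a restarted version, and Section 3 proves their convergence. Section 4 gives a lower bound and some examples. Arithmetic is exact throughout.

## 2. Algorithm

Besides a Jacobian approximation $B_k$, we keep two symmetric positive definite matrices. The matrix $S_k$ measures steps and $W_k$ measures residuals. We abbreviate $F_k=F(x_k)$ and $|u|_k=\|u\|_{W_k^{-1}}$.

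**Algorithm 1**

**Step 0.** Choose $x_0\in\mathbb R^n$, $B_0\in\mathbb R^{n\times n}$ and $r\in(0,1)$. Put $c=1-r^2$, $S_0=W_0=I$ and $k:=0$.

**Step 1.** Stop if $F_k=0$. Otherwise let $\rho_k=|F_k|_k$. Find $s_k$ and $\lambda_k\in[0,1]$ such that

$$B_ks_k=-\lambda_kcF_k,\qquad \sigma_k^2:=s_k^TS_k^{-1}s_k\le 2c\rho_k^2, \tag{2.1}$$

with equality in the second relation if $\lambda_k<1$.

**Step 2.** Let $x_{k+1}=x_k+s_k$, $y_k=F_{k+1}-F_k$ and $e_k=y_k-B_ks_k$.

**Step 3.** Compute

$$D_k=\sigma_k^2+|e_k|_k^2-r^2|y_k|_k^2,\qquad
\Gamma_k^2=(\sigma_k^2+|B_ks_k|_k^2)(\rho_k^2+|y_k|_k^2),\qquad
t_k=\frac{\max\{D_k,0\}}{2\Gamma_k^2}.$$

**Step 4.** Update

$$
\begin{aligned}
B_{k+1}&=B_k+\frac{t_k}{1+t_k\sigma_k^2}\,e_ks_k^TS_k^{-1},\\
S_{k+1}&=S_k+t_ks_ks_k^T,\\
W_{k+1}&=W_k+\frac{t_k}{1+t_k\sigma_k^2}\,e_ke_k^T-t_kr^2y_ky_k^T.
\end{aligned}\tag{2.2}
$$

Increase $k$ by one and return to Step 1.

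**Remarks.**

(i) If $B_k$ is nonsingular, solve $B_kd=-cF_k$ and shorten $d$ if necessary to obtain (2.1). If $B_k$ is singular, take $\lambda_k=0$ and a null vector of the required length. In both cases $s_k\ne0$, so $\Gamma_k>0$.

(ii) The first formula in (2.2) is a damped Broyden update in the metric $S_k^{-1}$. Together with the second, it has the form of a recursive least squares update. Lemma 3.2 shows that $W_k$ stays positive definite despite the negative term in the third.

(iii) An iteration needs one evaluation and $O(n^2)$ operations and storage. One updates $S_k^{-1}$ and $W_k^{-1}$ by the Sherman–Morrison formula, and a QR factorization of $B_k$ as in [8]. Back substitution then gives either $d$ or a null vector.

The next algorithm searches for $r$. In it, $\bar x$ always denotes the point with the smallest $\|F\|$ evaluated so far. It stops if a zero is found.

**Algorithm 2**

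**Step 0.** Evaluate $F$ at an initial point. Put $m:=3$.

**Step 1.** Begin cycle $m$, with a budget of $m^4$ evaluations. Put $i:=1$.

**Step 2.** Run Algorithm 1 with $x_0=\bar x$, $B_0=I$ and $r^2=i/m$, until the budget is spent or an iterate violates

$$\|F(x_j)\|\le e^{m^2}\Big(\frac{i+1}{m}\Big)^{j/2}\|F(x_0)\|. \tag{2.3}$$

**Step 3.** If the budget is not spent and $i<m-2$, increase $i$ by one and return to Step 2. Otherwise increase $m$ by one and return to Step 1.

## 3. Convergence property

We combine the three matrices of Algorithm 1 into

$$\Sigma_k=\begin{pmatrix}I&0\\B_k&I\end{pmatrix}
\begin{pmatrix}S_k&0\\0&W_k\end{pmatrix}
\begin{pmatrix}I&B_k^T\\0&I\end{pmatrix}.$$

Then $\det\Sigma_0=1$, and $\Sigma_k$ is positive definite exactly when $S_k$ and $W_k$ are. In that case, for a column vector $(s,y)\in\mathbb R^{2n}$,

$$\|(s,y)\|_{\Sigma_k^{-1}}^2=s^TS_k^{-1}s+|y-B_ks|_k^2. \tag{3.1}$$

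Put

$$w_k=(s_k,y_k),\qquad v_k=(0,y_k),\qquad h_k=\frac{\max\{D_k,0\}}{2\Gamma_k}.$$

The first three lemmas hold for an arbitrary map $F$. In their proofs we drop the index $k$ and write $+$ for $k+1$.

**Lemma 3.1.** *If $\Sigma_k$ is positive definite, then*

$$\Sigma_{k+1}=\Sigma_k+t_k(w_kw_k^T-r^2v_kv_k^T).$$

*Proof.* The upper left block is the update of $S$. Since $s^TS^{-1}S_+=(1+t\sigma^2)s^T$, we have

$$B_+S_+=BS+tBss^T+tes^T=BS+tys^T,$$

which gives the off-diagonal blocks. Multiplying by $B_+^T$ and using $Bs+t\sigma^2y=(1+t\sigma^2)y-e$, we get

$$B_+S_+B_+^T=BSB^T+tyy^T-\frac{t}{1+t\sigma^2}ee^T.$$

Hence $W_++B_+S_+B_+^T=W+BSB^T+t(1-r^2)yy^T$, which is the remaining block. ∎

**Lemma 3.2.** *All matrices $\Sigma_k$ are positive definite, and*

$$\det\Sigma_{k+1}\ge(1+h_k^2)\det\Sigma_k,\qquad
\Sigma_{k+1}^{-1}\preceq\min\{2,1+2h_k\}\,\Sigma_k^{-1}. \tag{3.2}$$

*Proof.* Suppose that $\Sigma$ is positive definite. If $D\le0$, then $\Sigma_+=\Sigma$ and $h=0$. So let $D>0$.

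Let $G$ be the Gram determinant of $w,v$ in the inner product defined by $\Sigma^{-1}$. It equals the Gram determinant of $(s,0)$ and $(0,y)$. By (3.1),

$$0\le G\le(\sigma^2+|Bs|^2)|y|^2\le\Gamma^2.$$

The matrix $\Sigma^{-1/2}(ww^T-r^2vv^T)\Sigma^{-1/2}$ has rank at most two and, by (3.1), trace $D$. Its two possibly nonzero eigenvalues have product $-r^2G$. They are therefore $D+\nu$ and $-\nu$, where

$$\nu\ge0,\qquad \nu(D+\nu)=r^2G\le\Gamma^2.$$

Thus $\nu\le\min\{\Gamma,\Gamma^2/D\}$, so that $t\nu\le\min\{h,1/2\}$. Lemma 3.1 gives $\Sigma_+\succeq(1-t\nu)\Sigma$. This proves positive definiteness and the second inequality in (3.2). Finally,

$$\frac{\det\Sigma_+}{\det\Sigma}=1+tD-t^2r^2G\ge1+2h^2-h^2. \qquad ∎$$

The next lemma shows that a poor step forces a corresponding growth of the determinant.

**Lemma 3.3.** *Let $p\in(r,1)$ and $a=432/(p^2(p^2-r^2))$. Then*

$$\rho_{k+1}^2\le p^2(1+h_k^2)^a\rho_k^2. \tag{3.3}$$

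*Proof.* Dividing $F$, $F_+$, $s$ and $y$ by $\rho$ leaves $h$ unchanged, so we may assume $\rho=1$. For all vectors $u$, expansion gives

$$|y-cu|^2-r^2|y|^2=c\big(|y-u|^2-r^2|u|^2\big).$$

Take $u=-\lambda F$ and put $\phi=|y+\lambda F|$. By (2.1),

$$D=\sigma^2+c(\phi^2-r^2\lambda^2),\qquad |y|\le1+\phi,\qquad |F_+|\le1+\phi. \tag{3.4}$$

By (3.1) and (3.2),

$$\rho_+^2\le\min\{2,1+2h\}\,|F_+|^2. \tag{3.5}$$

Let $\eta=p^2-r^2$, so that $0<\eta<c$. We distinguish two cases.

(i) *Either $\lambda<1$ or $\phi\ge2$.* If $\lambda<1$, then $\sigma^2=2c$ and $D\ge c(1+\phi^2)$. If $\phi\ge2$, then $D\ge c(\phi^2-1)$. Either way,

$$D\ge c(1+\phi)^2/3.$$

Moreover $\Gamma^2\le(2c+c^2)(1+|y|^2)\le6c(1+\phi)^2$. Hence $h^2\ge c(1+\phi)^2/216$, and (3.5) gives

$$\rho_+^2\le2(1+\phi)^2\le432h^2/\eta.$$

(ii) *$\lambda=1$ and $\phi<2$.* Now $\phi=|F_+|$ and $\Gamma\le\sqrt{10}\,(\sigma+c)$. Since $D\le2h\Gamma$, (3.4) yields

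$$c(\phi^2-r^2)\le2\sqrt{10}\,hc+\big(2\sqrt{10}\,h\sigma-\sigma^2\big)\le7hc+10h^2.$$

Using (3.5) and $15h\le\eta+57h^2/\eta$, we obtain

$$\rho_+^2\le\phi^2+8h\le r^2+15h+10h^2/c\le p^2+67h^2/\eta.$$

In both cases $\rho_+^2\le p^2(1+ah^2)$. Since $a\ge1$, Bernoulli's inequality gives (3.3). ∎

Assumption A now limits the total growth of the determinant. For $q<r<1$, define

$$K=\|M\|\,\|M^{-1}\|\,\big(1+(\|B_0\|+\|J\|)^2\big)\max\{1,\|J^{-1}\|\},\qquad
\omega=\frac{K}{\sqrt{(1-r^2)(r^2-q^2)}}.$$

Note that $\omega\ge2K\ge2$.

**Lemma 3.4.** *Let Assumption A hold and let $r>q$. Then, for all $k$,*

$$\det\Sigma_k\le\omega^{2n},\qquad \|F_k\|^2\le nK\rho_k^2.$$

*Proof.* Let $Z$ be the positive definite matrix of order $2n$ defined by

$$\|(s,y)\|_Z^2=\|y-cJs\|_M^2+c(r^2-q^2)\|Js\|_M^2. \tag{3.6}$$

Expanding, we have

$$\|(s,y)\|_Z^2=\|y\|_M^2-2c\,y^TMJs+c(1-q^2)\|Js\|_M^2. \tag{3.7}$$

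Consequently, by (1.2),

$$\|w_k\|_Z^2-r^2\|v_k\|_Z^2=c\big(\|y_k-Js_k\|_M^2-q^2\|Js_k\|_M^2\big)\le0.$$

Lemma 3.1 shows that $\operatorname{tr}(Z\Sigma_k)$ is nonincreasing.

The initial trace is the sum of $\|(u,B_0u)\|_Z^2+\|(0,u)\|_Z^2$ over the coordinate vectors $u$. The right side of (3.7) is at most $(\|y\|_M+\|Js\|_M)^2$. Therefore

$$\operatorname{tr}(Z\Sigma_k)\le n\|M\|\big(1+(\|B_0\|+\|J\|)^2\big). \tag{3.8}$$

By (3.6), $\det Z=(\det M)^2(\det J)^2\big(c(r^2-q^2)\big)^n$, and hence

$$(\det Z)^{1/(2n)}\ge\frac{\sqrt{c(r^2-q^2)}}{\|M^{-1}\|\,\|J^{-1}\|}.$$

The first assertion follows from (3.8) and the arithmetic-geometric mean inequality

$$\det(Z\Sigma_k)\le\big(\operatorname{tr}(Z\Sigma_k)/(2n)\big)^{2n}.$$

For the second, apply $Z\preceq\operatorname{tr}(Z\Sigma_k)\Sigma_k^{-1}$ to the vector $(0,F_k)$. This gives $\|F_k\|_M^2\le\operatorname{tr}(Z\Sigma_k)\rho_k^2$, and (3.8) completes the proof. ∎

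We can now prove the main result.

**Theorem 3.5.** *Let Assumption A hold, and let $\{x_k\}$ be generated by Algorithm 1 with $r\in(q,1)$ and arbitrary $x_0$ and $B_0$. Then, for every $p\in(r,1)$ and every $k$,*

$$\|F(x_k)\|\le\exp\Big(\frac{433\,n\ln\omega}{p^2(p^2-r^2)}\Big)\,p^k\,\|F(x_0)\|. \tag{3.9}$$

*In particular, either the method stops at $x^*$, or $x_k\to x^*$ and*

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le r.$$

*Proof.* Lemmas 3.2 and 3.4 give

$$\prod_{j<k}(1+h_j^2)\le\det\Sigma_k\le\omega^{2n}.$$

Multiplying the inequalities (3.3), we get $\rho_k\le\omega^{an}p^k\|F_0\|$. By Lemma 3.4,

$$\|F_k\|\le\sqrt{nK}\,\rho_k\le\omega^n\rho_k.$$

Since $a+1\le433/(p^2(p^2-r^2))$, this proves (3.9). Finally, (1.2) implies

$$(1-q)\|J(x-x^*)\|_M\le\|F(x)\|_M. \tag{3.10}$$

The last assertion follows by letting $p$ decrease to $r$. ∎

Thus the residual has fallen by a factor $\varepsilon\in(0,1)$ as soon as

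$$k\ge\frac{1}{\ln(1/p)}\left(\ln\frac1\varepsilon+\frac{433\,n\ln\omega}{p^2(p^2-r^2)}\right). \tag{3.11}$$

For example, if $r^2$ and $p^2$ divide $[q^2,1]$ into three equal parts, the right side is

$$O\left(\frac{1}{1-q}\ln\frac1\varepsilon+\frac{n}{(1-q)^2}\ln\frac{2K}{1-q}\right).$$

We turn to Algorithm 2. Let $q_*$ be the infimum of all $q$ for which (1.2) holds, with some $J$ and $M$, for all $x,x'$ in some neighborhood of $x^*$. This is the best local contraction factor over all simplified Newton maps and all inner product norms.

**Theorem 3.6.** *Let Assumption A hold, and let $\bar x_k$ be the point $\bar x$ of Algorithm 2 after $k$ evaluations. Then either the algorithm stops at $x^*$, or*

$$\limsup_{k\to\infty}\|\bar x_k-x^*\|^{1/k}\le q_*.$$

*If $F$ is strictly differentiable at $x^*$, then $q_*=0$ and the convergence is R-superlinear.*

*Proof.* Suppose that the algorithm does not stop. Fix $\hat q\in(q,1)$, and put

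$$i_m=\lceil m\hat q^2\rceil,\qquad r_m^2=i_m/m,\qquad p_m^2=(i_m+1)/m.$$

For large $m$ we have $i_m\le m-2$. Both $r_m$ and $p_m$ tend to $\hat q$, and the exponential factor in (3.9) is $e^{O(m)}$. Hence, for large $m$, a run with index $i_m$ never violates (2.3). Cycle $m$ then spends its whole budget on runs with $i\le i_m$.

If such a run uses $\ell$ evaluations, its iterate number $\ell-1$ satisfies (2.3). The run therefore multiplies $\|F(\bar x)\|$ by at most $e^{m^2}p_m^{\ell-1}$. There are at most $m$ runs, so the cycle multiplies $\|F(\bar x)\|$ by at most

$$e^{m^3}p_m^{m^4-m}=\exp\big(m^4(\ln\hat q+o(1))\big).$$

The cycles before cycle $m$ use $(1+o(1))m^5/5$ evaluations, and $m^4$ is negligible in comparison. With (3.10), this proves

$$\limsup_{k\to\infty}\|\bar x_k-x^*\|^{1/k}\le\hat q. \tag{3.12}$$

In particular, there is a $\gamma>0$ such that, for large $m$, every run of cycle $m$ starts within $e^{-\gamma m^5}$ of $x^*$.

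Now suppose that (1.2) holds near $x^*$ with other data $J',M',q'$, where $q'<1$. Take a closed ball $E$ about $x^*$, in the norm $\|J'\cdot\|_{M'}$, on which it holds. Let $\Pi$ be the projection onto $E$ in that norm, and define

$$\tilde F(x)=F(\Pi x)+J'(x-\Pi x).$$

Since $\Pi$ is nonexpansive, $\tilde F$ satisfies Assumption A with $J',M',q'$. It agrees with $F$ on $E$.

Choose any $\hat q\in(q',1)$ and define $i_m$ as before. By Theorem 3.5, the run with index $i_m$, applied to $\tilde F$, stays within $e^{O(m)-\gamma m^5}$ of $x^*$. For large $m$ it stays in $E$, so it coincides with the run applied to $F$ and never violates (2.3). The preceding argument gives (3.12) for this $\hat q$. Taking infima proves the first assertion.

If $F$ is strictly differentiable at $x^*$, then $F'(x^*)$ is nonsingular by (3.10). With $J'=F'(x^*)$ and $M'=I$, the number $q'$ can be made arbitrarily small. ∎

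## 4. A lower bound and examples

We first show that the factor $q$ is nearly optimal in large dimension, even if $J$ and $M$ are known. The proof uses a resisting oracle [14] and a shift map; compare the lower bound for contractions in [15], where the dimension grows with the number of evaluations. We nest copies of the construction to obtain a bound for all $k$ in a fixed dimension.

**Theorem 4.1.** *Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $q\in(0,1)$. Consider a deterministic method that generates points $x_1,x_2,\dots$, each determined by the values of $F$ at the preceding ones. There is a map $F$ satisfying Assumption A with $J=M=I$ and $\|x^*\|\le1$ such that*

$$\|x_k-x^*\|\ge\Big(\frac{q^m}{6n^{5/2}}\Big)^{\lceil k/m\rceil},\qquad k\ge1.$$

*Hence $\liminf_k\|x_k-x^*\|^{1/k}\ge q(6n^{5/2})^{-1/m}=q(1-O(\ln n/n))$.*

*Proof.* Put

$$\theta=1-\frac1n,\qquad \delta=\frac{q^m}{6n^{5/2}},\qquad b_i=\frac{q}{2n^{3/2}}(\theta^2q)^{i-1}\quad(1\le i\le m).$$

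Since $\theta^{2m-2}\ge1/e$, we have $b_m\ge n\delta$. For orthonormal vectors $u_1,\dots,u_m$, let $b=\sum_i b_iu_i$ and

$$g(x)=b_1u_1+\sum_{i=1}^{m-1}\min\big\{\theta q\max\{u_i^Tx,0\},\,b_{i+1}\big\}\,u_{i+1}.$$

Let $\psi(x)$ be the projection of $g(x)$ onto the ball with center $0$ and radius $(q/n)\max\{1-\|x\|,0\}$. Then $\psi$ has Lipschitz constant at most $\theta q+q/n=q$, and it vanishes for $\|x\|\ge1$.

If $\|x-b\|\le\delta$, then $u_i^Tx\ge\theta b_i$ for all $i$, so $g(x)=b$. Also $\|b\|\le q/(2n)$ and $\|x\|\le1/2$. Thus

$$\psi(x)=b\quad\text{whenever }\|x-b\|\le\delta. \tag{4.1}$$

We construct $q$-contractions $T_j$ and points $z_j$ such that $T_j\equiv z_j$ on the closed ball $E_j$ with center $z_j$ and radius $\delta^j$. Start with $T_0\equiv0$ and $z_0=0$. Given $T_j$ and a new choice of $u_1,\dots,u_m$, set

$$T_{j+1}(x)=T_j(x)+\delta^j\psi\big((x-z_j)/\delta^j\big),\qquad z_{j+1}=z_j+\delta^jb.$$

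Splitting any segment at the boundary of $E_j$ shows that $T_{j+1}$ is a $q$-contraction. By (4.1), $T_{j+1}\equiv z_{j+1}$ on $E_{j+1}\subset E_j$.

The vectors for this stage are chosen while answering the next $m$ queries. Write $\xi_\ell=(x_{jm+\ell}-z_j)/\delta^j$ for $1\le\ell\le m$. When $\xi_\ell$ is presented, choose a unit vector $u_\ell$ orthogonal to $\xi_1,\dots,\xi_\ell$ and to $u_1,\dots,u_{\ell-1}$. This is possible since $2\ell-1<n$. Because $u_i^T\xi_\ell=0$ for all $i\ge\ell$, the value $\psi(\xi_\ell)$ depends only on vectors already chosen. We answer with the value of $I-T_{j+1}$.

Since $u_m^T\xi_\ell=0$, we have $\|\xi_\ell-b\|\ge b_m\ge2\delta$. These queries are therefore at distance at least $\delta^{j+1}$ from $E_{j+1}$, and later stages do not change their answers.

The maps $T_j$ converge uniformly to a $q$-contraction $T$. The common point $x^*$ of the balls $E_j$ satisfies $T(x^*)=\lim_j z_j=x^*$. The map $F=I-T$ has the stated properties. ∎

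An additive term of order $n$ in (3.11) is also necessary for deterministic methods when $J$ is unknown. Fix a unit vector $b$. While answering the first $n-1$ queries, one can build an orthogonal matrix $U$ that maps all of them into $b^\perp$. For $F(x)=Ux+b$ we have $q=0$, yet none of these residuals is smaller than $\|F(0)\|$.

The first two examples below show that $q$ can stay away from one on badly conditioned problems.

**Example 1.** Consider $-u''+\beta u'+g(u)=f$ on $[0,1]$ with Dirichlet data. Let $\beta$ be constant, and let $g$ be nondecreasing and $L$-Lipschitz, but not necessarily differentiable. Central differences with $h=1/(n+1)$ give

$$F(x)=Ax+h^2\big(g(x_1),\dots,g(x_n)\big)^T-b,$$

where $(A+A^T)/2\succeq4h^2I$. Put $J=A+(Lh^2/2)I$. Then $\|J^{-1}\|\le(4h^2+Lh^2/2)^{-1}$, and $x\mapsto F(x)-Jx$ has Lipschitz constant at most $Lh^2/2$.

Assumption A therefore holds with $M=(JJ^T)^{-1}$ and $q=L/(L+8)$, independently of the mesh. For fixed $L$ and $\beta$, Algorithm 1 with $B_0=I$ and a fixed $r>q$ needs $O(n\ln 2n+\ln(1/\varepsilon))$ evaluations. It is not told the matrix $A$, whose condition number has order $n^2$.

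**Example 2.** Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and let $C$ have full row rank. The optimality system

$$F(u,v)=\big(\nabla f(u)+C^Tv,\ d-Cu\big)$$

is monotone but not strongly monotone. Put $\alpha=(L+\mu)/2$ and $J(u,v)=(\alpha u+C^Tv,-Cu)$. The simplified Newton map sends a difference $(\Delta u,\Delta v)$ of two points to a difference $(u',v')$ satisfying

$$\alpha u'+C^Tv'=\alpha\Delta u-\Delta\nabla f,\qquad Cu'=0.$$

The two terms on the left of the first equation are orthogonal. Hence

$$\alpha^2\|u'\|^2+\|C^Tv'\|^2\le\Big(\frac{L-\mu}{2}\Big)^2\|\Delta u\|^2.$$

The map is thus a contraction in the norm $(\alpha^2\|u\|^2+\|C^Tv\|^2)^{1/2}$ with $q=(L-\mu)/(L+\mu)$, whatever the conditioning of $C$.

**Example 3.** Suppose that $PF$ is $\mu$-strongly monotone and $L$-Lipschitz for an unknown nonsingular matrix $P$. Then $x\mapsto x-(\mu/L^2)PF(x)$ is a Euclidean contraction, so Assumption A holds with $q=(1-\mu^2/L^2)^{1/2}$. Conversely, (1.2) implies that $J^TMF$ is Lipschitz and strongly monotone. Assumption A therefore describes exactly the Lipschitz systems that become strongly monotone after a linear recombination of their equations.

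## 5. Final remark

If a simplified Newton iteration is contractive in some inner product norm, its factor can be approached without knowing either the matrix or the norm. For a fixed loss in the factor, the price is $O(n\ln 2K)$ additional evaluations.

The bounds deteriorate as $q\to1$. For monotone problems in that range, extragradient or cutting plane methods may have better guarantees. The merely monotone equations of [18] are covered in general only after regularization by a term $\mu(x-x_0)$. The constants in (3.9) have not been optimized, the bound allows the residual to grow during the transient, and no numerical tests are reported here.
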